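# Eigenvalue-Spread Limits of Decoupled Diffusion LMS with Heterogeneous Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decoupled adapt-then-combine (D-ATC) diffusion, each node runs its own adaptive filter and the network only combines the results. We determine how close this architecture can come to the centralized Kalman filter when the regressors have eigenvalue spread $\kappa$. We consider least-mean-squares (LMS) nodes with constant step sizes, static combiners, an isotropic random-walk target, and independent Gaussian data with the same statistics at all nodes. With non-negative combiners, the worst-case loss in mean-square deviation is of order $\kappa^{1/8}$, however many different step sizes are used. With combiners of either sign and $r$ step sizes, it is of order $\kappa^{1/(8r)}$ for fixed $r$. With combiners of either sign and any number of step sizes, it is asymptotic to $e^{G/\pi}\sqrt{\ln\kappa/(8\pi)}$ as $\kappa\to\infty$, where $G$ is Catalan's constant. Each lower bound holds for one regressor covariance, known to the designer, at every node of every network. The upper bounds are attained under slow drift by stable, fully connected networks.

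**Index Terms.** Adaptive networks, diffusion networks, eigenvalue spread, lower bounds, tracking.

## I. Introduction

Diffusion networks estimate a common parameter vector by alternating local adaptation with combinations of neighboring estimates. In the D-ATC scheme of Fernandez-Bes, Arenas-García, Silva, and Azpicueta-Ruiz [1], the combined estimate is never returned to the local filter. The scheme is meant for heterogeneous nodes, for instance nodes with different step sizes. An earlier version used affine combiners, which may be negative [2]. In [1] the combiners are made non-negative to ensure stability, and the steady-state mean-square deviation (MSD) is derived for given step sizes and static combiners. That analysis leaves open how small the MSD can be made, how much heterogeneity contributes, and what the sign constraint costs.

These questions matter most for colored regressors. Suppose that the target follows an isotropic random walk. Along an eigenvector of the regressor covariance with eigenvalue $\lambda$, the Kalman filter has bandwidth proportional to $\sqrt\lambda$. The bandwidth of LMS is proportional to $\lambda$, and that of recursive least-squares (RLS) does not depend on $\lambda$. By the classical tracking formulas [3], [4] and Kantorovich's inequality, either filter, optimally tuned, loses a factor of up to
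$$\cosh\left(\tfrac14\ln\kappa\right)\sim\tfrac12\kappa^{1/4}$$
against the Kalman filter. The same holds for standard adapt-then-combine diffusion on a fully connected network with uniform combiners, which is a centralized LMS filter.

Several ways of narrowing this gap are known for a single data stream. A memoryless combination of two LMS filters does not beat the best single one, whereas a combination of LMS and RLS can beat both [5], [6]; see also [7]. Averaging the iterates of a stochastic gradient algorithm [8] gives it tracking properties like those of RLS [9]. For networks, small-step-size analyses compare diffusion with centralized LMS [10] and give its tracking error [11]. In social learning of a scalar state, Frongillo et al. [12] showed that fixed convex rules miss the full-information benchmark. Dasaratha et al. [13] showed that diverse signal precisions, together with negative weights, can reach it in large networks. Our results display a similar interplay of diversity and sign, with a different cause: one set of scalar weights must serve all eigenvalues. We know of no earlier lower bound in terms of $\kappa$ that holds over all topologies, step sizes, and combiners.

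For LMS nodes and static combiners, under the data model of Section II, we prove the following about the worst-case loss.

1. With non-negative combiners it lies between $\frac14\kappa^{1/8}$ and $\frac54\kappa^{1/8}$. The upper bound needs only one step size. Thus D-ATC halves the exponent of centralized LMS, but heterogeneity improves the worst case by at most a factor of five.
2. With affine combiners and $r$ step sizes it is of order $\kappa^{1/(8r)}$ for fixed $r$. The negative weights needed for this vanish as the drift slows down.
3. With affine combiners and any number of step sizes it is still unbounded. It grows like $\sqrt{\ln\kappa}$, and we find the leading constant.

Section II states the model and the results. Section III reduces them to a filter-design problem, which Sections IV and V solve for non-negative and affine combiners. Section VI concludes, and the Appendix evaluates the constant.

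### A. Notation

Vectors and matrices are in boldface, and $\jmath=\sqrt{-1}$. The space $\mathbb H^2$ consists of the Laplace transforms of functions in $L^2(0,\infty)$, with $\|X\|^2=\frac1{2\pi}\int|X(\jmath\omega)|^2d\omega$. By the Cauchy–Schwarz inequality,
$$|X(s)|^2\le \|X\|^2/(2s),\qquad s>0.\tag{1}$$
We write $f_x(s)=x/(s+x)$ for the low-pass filter with bandwidth $x>0$, and set $f_0=0$. Then
$$\|f_x\|^2=x/2,\qquad \|(1-f_x)/s\|^2=1/(2x).\tag{2}$$
On the imaginary axis and on the positive real axis, we have $|f_x|\le1$, $|1-f_x|\le1$, and $|f_x|\le|f_{cx}|\le c|f_x|$ for $c\ge1$.

## II. Decoupled Diffusion and Its Tracking Loss

### A. Data model and definitions

Each of $N$ nodes observes $d_k(n)=\mathbf u_k^T(n)\mathbf w_{\rm o}(n)+v_k(n)$, where $\mathbf w_{\rm o}(n)\in\mathbb R^M$. D-ATC with LMS adaptation is
$$\boldsymbol\psi_k(n)=\boldsymbol\psi_k(n-1)+\mu_k\mathbf u_k(n)\left[d_k(n)-\mathbf u_k^T(n)\boldsymbol\psi_k(n-1)\right],\tag{3}$$
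$$\mathbf w_k(n)=c_{kk}\boldsymbol\psi_k(n)+\sum_{\ell\ne k}c_{\ell k}\mathbf w_\ell(n-1),\tag{4}$$
where $c_{\ell k}=0$ unless $\ell$ is a neighbor of $k$. As in [1], $\mathbf C_1$ and $\mathbf C_2$ denote the diagonal and off-diagonal parts of $[c_{\ell k}]$. We make three assumptions throughout.

**A1)** The target satisfies $\mathbf w_{\rm o}(n)=\mathbf w_{\rm o}(n-1)+\mathbf q(n)$, with $\mathbf q(n)\sim\mathcal N(\mathbf 0,\sigma_q^2\mathbf I)$ and $\sigma_q>0$.

**A2)** We have $\mathbf u_k(n)\sim\mathcal N(\mathbf 0,\mathbf R)$ and $v_k(n)\sim\mathcal N(0,\sigma_v^2)$, with $\mathbf R$ positive definite and $\sigma_v>0$. All regressors, noises, and increments are mutually independent.

**A3)** The step sizes $\mu_k>0$ are constant, and each filter (3) is mean-square stable. The combiners are real constants with $\sum_\ell c_{\ell k}=1$, and $\mathbf C_2$ has spectral radius less than one.

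We call such combiners *affine*. Non-negative combiners are a special case. Define
$$\mathrm{MSD}_k=\lim_{n\to\infty}\mathbb E\,|\mathbf w_{\rm o}(n)-\mathbf w_k(n-1)|^2,\qquad \mathrm{MSD}_{\rm o}=\frac{\sigma_v\sigma_q}{\sqrt N}\,\mathrm{Tr}\,\mathbf R^{-1/2}.$$
The *loss* of node $k$ is $\mathrm{MSD}_k/\mathrm{MSD}_{\rm o}$. The denominator is the classical slow-drift expression for a Kalman filter that sees all $N$ data streams [4]. The proofs use it only as a normalization. Our $\mathrm{MSD}_k$ exceeds that of [1], which uses $\mathbf w_k(n)$, by $M\sigma_q^2$. This difference does not affect the loss as $\sigma_q\to0$.

For a given class of step sizes and combiners, and a given $\kappa\ge2$, we use two terms.

- A loss $L$ is **unavoidable** if there is a covariance $\mathbf R$, of some dimension $M$ and with eigenvalues in $[1,\kappa]$, for which every node of every network in the class has loss at least $L$. This must hold for all $N$, all topologies, and all $\sigma_q,\sigma_v$. In particular, the network may be tuned to $\mathbf R$.
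- A loss $L$ is **attainable** if some fully connected network has step sizes and combiners in the class, depending only on $\kappa$ and $\sigma_q/\sigma_v$, with the following property. For every $M$ and every $\mathbf R$ with eigenvalues in $[1,\kappa]$, the loss of every node has limit superior at most $L$ as $\sigma_q\to0$.

### B. Main results

**Theorem 1.** *Assume A1–A3. With non-negative combiners and arbitrary step sizes, every loss below $\frac14\kappa^{1/8}$ is unavoidable. The loss $\frac54\kappa^{1/8}$ is attainable with non-negative combiners, a common step size, and any $N\ge3$.*

**Theorem 2.** *Assume A1–A3. With affine combiners and at most $r$ distinct step sizes, the loss $c_r\kappa^{1/(8r)}$ is unavoidable, where $c_r>0$ depends only on $r$. The loss $(r+1)^2\kappa^{1/(8r)}$ is attainable.*

**Theorem 3.** *Assume A1–A3. Let $G=0.9159\ldots$ be Catalan's constant, and let*
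$$L_*(\kappa)=e^{G/\pi}\sqrt{\frac{\ln\kappa}{8\pi}}\approx0.267\sqrt{\ln\kappa}.$$
*For every $\delta>0$ and all sufficiently large $\kappa$, with affine combiners and arbitrary step sizes, the loss $(1-\delta)L_*(\kappa)$ is unavoidable and the loss $(1+\delta)L_*(\kappa)$ is attainable.*

In the networks constructed for Theorems 2 and 3, every negative combiner is $O(\sigma_q)$ as $\sigma_q\to0$.

## III. An Equivalent Filter-Design Problem

### A. Designs and their cost

A *design* is a finite list of triples $(p_i,m_i,F_i)$. Here $p_i>0$, $m_i>0$, and the $F_i$ are real, proper, stable rational functions with $\sum_iF_i(0)=1$. A triple represents a share $p_i$ of the nodes, their scaled step size $m_i$, and the filter $F_i$ that the network applies to their estimates. The *mass* of the design is $P=\sum_ip_i$.

For $\lambda>0$, put $H_{i,\lambda}=F_if_{m_i\lambda}$ and $H_\lambda=\sum_iH_{i,\lambda}$. The cost at $\lambda$ is the sum $J(\lambda)=A(\lambda)+B(\lambda)$ of a lag term and a noise term:
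$$A(\lambda)=\sqrt\lambda\left\|\frac{1-H_\lambda}{s}\right\|^2,\qquad B(\lambda)=\frac1{\sqrt\lambda}\sum_i\frac{\|H_{i,\lambda}\|^2}{p_i}.\tag{5}$$
From (1) and the Cauchy–Schwarz inequality, for $s>0$,
$$|1-H_\lambda(s)|^2\le\frac{sA(\lambda)}{2\sqrt\lambda},\qquad \Big(\sum_i|H_{i,\lambda}(s)|\Big)^2\le\frac{P\sqrt\lambda\,B(\lambda)}{2s}.\tag{6}$$

Replacing each triple by $(cp_i,\sqrt c\,m_i,F_i(s/\sqrt c))$ multiplies $P$ by $c$ and divides $J$ by $\sqrt c$. We may therefore rescale a design to any mass while keeping $\sqrt P\,J(\lambda)$ fixed.

### B. From networks to designs

**Lemma 1.** *Let $\lambda_1,\dots,\lambda_M$ be the eigenvalues of $\mathbf R$. For each node of a network satisfying A1–A3, there is a design of unit mass such that the loss of the node is at least*
$$\sum_{a=1}^M\frac{\lambda_a^{-1/2}}{\mathrm{Tr}\,\mathbf R^{-1/2}}\,J(\lambda_a).\tag{7}$$
*The $m_i$ are proportional to the step sizes. If the combiners are non-negative, each $F_i$ is non-negative and non-increasing on $[0,\infty)$.*

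*Proof.* Let $\mathbf x_k(n)=\mathbf w_{\rm o}(n)-\boldsymbol\psi_k(n-1)$ and
$$\boldsymbol\zeta_k(n)=\mathbf u_k(n)v_k(n)+[\mathbf u_k(n)\mathbf u_k^T(n)-\mathbf R]\,\mathbf x_k(n).$$
Then (3) becomes $\boldsymbol\psi_k(n)=\boldsymbol\psi_k(n-1)+\mu_k[\mathbf R\mathbf x_k(n)+\boldsymbol\zeta_k(n)]$.

The vector $\boldsymbol\zeta_k(n)$ has zero mean given the past, all increments $\mathbf q$, and the data of the other nodes. Hence these vectors are uncorrelated across time and nodes, and uncorrelated with $\mathbf q$. Their covariance is at least $\sigma_v^2\mathbf R$.

Fix a node $j$ and an eigenvector of $\mathbf R$ with eigenvalue $\lambda$. Let
$$\mathbf T(z)=(\mathbf I-z^{-1}\mathbf C_2^T)^{-1}\mathbf C_1,\qquad K_k(z)=T_{jk}(z)\frac{\mu_k\lambda}{z-1+\mu_k\lambda}.$$
By A3, the $K_k$ are stable and $\sum_kT_{jk}(1)=1$. Along the eigenvector, $w_j(n-1)$ is the output $\sum_kK_k(z)[w_{\rm o}(n)+\zeta_k(n)/\lambda]$. This direction therefore contributes exactly
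$$\sigma_q^2\left\|\frac{1-\sum_kK_k}{z-1}\right\|_{\rm d}^2+\sum_k\frac{\sigma_{\zeta,k}^2}{\lambda^2}\|K_k\|_{\rm d}^2\tag{8}$$
to $\mathrm{MSD}_j$. Here $\|\cdot\|_{\rm d}^2$ is the energy of the impulse response, and $\sigma_{\zeta,k}^2\ge\sigma_v^2\lambda$ is the limiting variance of $\zeta_k$.

All transfer functions in (8) have the form $X(z)=\sum_{n\ge0}x_nz^{-n-1}$. The function $X(1+s)$ is the Laplace transform of the Poisson average $\sum_nx_ne^{-t}t^n/n!$. By Jensen's inequality, the square of this average is at most $\sum_nx_n^2e^{-t}t^n/n!$, whose integral over $t>0$ is $\sum_nx_n^2$. Rescaling $s$ gives
$$\|X\|_{\rm d}^2\ge\varepsilon\,\|X(1+\varepsilon s)\|^2\qquad\text{for every }\varepsilon>0.$$
Choose
$$\varepsilon=\sigma_q\sqrt N/\sigma_v,\tag{9}$$
and set $p_k=1/N$, $m_k=\mu_k/\varepsilon$, and $F_k(s)=T_{jk}(1+\varepsilon s)$. Then $K_k(1+\varepsilon s)=H_{k,\lambda}(s)$, so (8) is at least $\sigma_v\sigma_q(N\lambda)^{-1/2}J(\lambda)$. Summing over the eigenvectors gives (7).

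For non-negative combiners, $T_{jk}$ is a power series in $z^{-1}$ with non-negative coefficients. This gives the last claim. ∎

By choosing the multiplicities of the eigenvalues, we can make the weights in (7) approximate any finitely supported probability distribution on $[1,\kappa]$, with arbitrarily small relative error. So suppose that, for one such distribution, all relevant designs of unit mass have average cost at least $L$. Then every loss below $L$ is unavoidable.

### C. From designs to networks

The converse needs some care. The only memory in (4) consists of the estimates themselves, and all of them must be accurate. We store the filter states in small differences between clusters of nodes.

**Lemma 2.** *Consider a design of unit mass in which each $F_i$ is a real linear combination of filters $f_b$. Every loss larger than $\max_{1\le\lambda\le\kappa}J(\lambda)$ is attainable with affine combiners and step sizes $\varepsilon m_i$, where $\varepsilon$ is given by (9). All negative combiners are $O(\varepsilon)$.*

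*Proof.* Write $F_i=\sum_ja_{ij}f_{b_{ij}}$, so that $\sum_{i,j}a_{ij}=1$. Consider the stable system with inputs $\xi_i$ given by
$$\dot x_i=\beta(\xi_i-x_i),\qquad \dot x_{ij}=b_{ij}(x_i-x_{ij}),\qquad \dot y=\beta\Big(\sum_{i,j}a_{ij}x_{ij}-y\Big).$$
The transfer function from $\xi_i$ to $y$ is $F_if_\beta^2$. If all inputs equal one, all states equal one at equilibrium.

Change coordinates by replacing each state $x$ with $y+\delta(x-y)$, where $\delta>0$. The result is a stable system $\dot{\mathbf z}=\mathbf A\mathbf z+\mathbf B\boldsymbol\xi$ with $\mathbf A\mathbf 1+\mathbf B\mathbf 1=\mathbf 0$. No input enters $\dot y$. Hence $\xi_i$ still enters only the state obtained from $x_i$, which we call state $i$.

The transfer functions from the inputs to any one state, together with $(p_i,m_i)$, form a design. Let $\delta\to0$ and then $\beta\to\infty$. The cost of each such design tends to $J$ uniformly on $[1,\kappa]$, because $|1-f_\beta^2|\le2|s|/\beta$ on the imaginary axis. Fix $\beta$ and $\delta$ so that all these costs are below the desired loss.

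Assign to each state $a$ a cluster $S_a$ of at least three nodes. Cluster $S_i$ uses step size $\varepsilon m_i$. The remaining clusters have three nodes each and use $\varepsilon m_1$. For large $N$, we can make $|S_i|/N$ close enough to $p_i$ that the costs stay below the desired loss. For $k\in S_a$, set
$$\mathbf w_k(n)=\varepsilon(\mathbf B\mathbf 1)_a\boldsymbol\psi_k(n)+\sum_b(\mathbf I+\varepsilon\mathbf A)_{ab}\operatorname*{avg}_{\ell\in S_b\setminus\{k\}}\mathbf w_\ell(n-1).\tag{10}$$
This has the form (4). The weights sum to one, and the negative ones are $O(\varepsilon)$.

In each coordinate, the cluster averages obey
$$\mathbf z(n)=(\mathbf I+\varepsilon\mathbf A)\mathbf z(n-1)+\varepsilon\mathbf B\boldsymbol\xi(n),$$
where $\xi_i$ is now the average local estimate in $S_i$. The deviation of a node from its cluster average obeys a first-order recursion with coefficient $-(1+\varepsilon A_{aa})/(|S_a|-1)$. Its input is $O(\varepsilon)$ times a difference of local estimates. Thus $\mathbf C_2$ has spectral radius below one for small $\varepsilon$.

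For fixed $\mathbf R\ge\mathbf I$, (3) gives
$$\mathbb E|\mathbf x_k(n+1)|^2\le\big(1-2\mu_k+O(\varepsilon^2)\big)\,\mathbb E|\mathbf x_k(n)|^2+O(\varepsilon^2).$$
The local filters are therefore stable, with mean-square error $O(\varepsilon)$. It follows that $\sigma_{\zeta,k}^2=\sigma_v^2\lambda+O(\varepsilon)$, and that the deviations within clusters have mean square $O(\varepsilon^3)$. These deviations are negligible, since $\mathrm{MSD}_{\rm o}$ is proportional to $\varepsilon$.

It remains to evaluate (8) for a cluster average. Let $H_{i,\lambda}$ refer to the design of that state, and put $z=1+\varepsilon s$. Then $K_k=zH_{i,\lambda}/|S_i|$ for $k\in S_i$, and $K_k=0$ for nodes in the remaining clusters. Hence
$$\frac{1-\sum_kK_k}{z-1}=\frac{1-H_\lambda}{\varepsilon s}-H_\lambda.$$
Let $X(s)=\mathbf c^T(s\mathbf I-\mathbf D)^{-1}\mathbf b$ be any fixed stable transfer function. The impulse response of $X((z-1)/\varepsilon)$ is $\varepsilon\mathbf c^T(\mathbf I+\varepsilon\mathbf D)^n\mathbf b$. By dominated convergence, its energy is $\varepsilon(\|X\|^2+o(1))$. So (8) is asymptotic to $\sigma_v\sigma_q(N\lambda)^{-1/2}$ times the cost of the design, and the lemma follows. ∎

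## IV. Non-Negative Combiners

We prove Theorem 1.

### A. Lower bound

The smallest eigenvalue requires fast local filters, and the largest requires a fast combination stage. With non-negative weights, these two requirements let too much noise through at the eigenvalue $\sqrt\kappa$.

Take a design of unit mass whose $F_i$ are non-negative and non-increasing. Fix $s>0$, and let $\phi_i=f_{m_i\sqrt\kappa}(s)=f_{m_i}(s/\sqrt\kappa)$, which lies in $(0,1)$. Then
$$\begin{aligned}F_i(0)-F_i(s)\phi_i&\le[F_i(0)-F_i(s)]+F_i(0)(1-\phi_i)\\&\le[F_i(0)-H_{i,\kappa}(s)]+[F_i(0)-H_{i,1}(s/\sqrt\kappa)].\end{aligned}$$
Summing over $i$ gives
$$1\le H_{\sqrt\kappa}(s)+[1-H_\kappa(s)]+[1-H_1(s/\sqrt\kappa)].$$
Apply (6) with $s=\kappa^{3/8}/2$ to obtain
$$\kappa^{1/16}\le\sqrt{J(\sqrt\kappa)}+\tfrac12\sqrt{J(\kappa)}+\tfrac12\sqrt{J(1)}.$$
By concavity of the square root,
$$\tfrac14J(1)+\tfrac12J(\sqrt\kappa)+\tfrac14J(\kappa)\ge\tfrac14\kappa^{1/8}.$$
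Lemma 1 now gives the lower bound.

### B. A homogeneous network of the same order

Take the single triple $(1,m,f_b)$, and put $a=m\lambda$. Direct integration gives
$$A(\lambda)=\frac{\sqrt\lambda}{2}\left(\frac1a+\frac1b+\frac1{a+b}\right),\qquad B(\lambda)=\frac{ab}{2\sqrt\lambda\,(a+b)}.$$
Choose $b=m\sqrt\kappa$. On $[1,\kappa]$ we have $\lambda^{-1/2}+(\lambda/\kappa)^{1/2}\le1+\kappa^{-1/2}$. Using also $a+b\ge2\sqrt{ab}$, we get
$$J(\lambda)\le\frac{1+\kappa^{-1/2}+\frac12\kappa^{-1/4}}{2m}+\frac{m\kappa^{1/4}}4.\tag{11}$$
For $m=\sqrt2\,\kappa^{-1/8}$, this is less than $\frac54\kappa^{1/8}$.

The design is realized by the one-state system $\dot z=b(\xi-z)$. So (10) and the argument after it apply directly, with a single cluster of $N\ge3$ nodes. The resulting parameters are
$$\mu_k=\varepsilon m,\qquad c_{kk}=\varepsilon b,\qquad c_{\ell k}=\frac{1-\varepsilon b}{N-1},$$
and they are non-negative for small $\varepsilon$. This proves Theorem 1. ∎

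Here the combination stage performs the second round of averaging studied in [9]. For $\kappa=10^4$, (11) bounds the slow-drift loss by $2.31$. The worst case of optimally tuned centralized LMS is $5.05$.

## V. Affine Combiners

A difference of low-pass filters is a band-pass filter. Affine combiners can therefore assign each frequency band to the nodes whose step size suits it.

### A. A fixed number of step sizes

We prove Theorem 2.

*Upper bound.* Let $L=\kappa^{1/(8r)}$ and $b_0=0$. For $i=1,\dots,r$, set
$$b_i=L^{4i-1},\qquad m_i=L^{3-4i},\qquad p_i=1/r,\qquad F_i=f_{b_i}-f_{b_{i-1}}.$$
Note that $F_i=(1-b_{i-1}/b_i)f_{b_i}(1-f_{b_{i-1}})$. By (2),
$$\|H_{i,\lambda}\|^2\le\tfrac12\min(b_i,m_i\lambda)\le\tfrac12\sqrt{b_im_i\lambda}=\tfrac12L\sqrt\lambda.$$
Hence $B(\lambda)\le r^2L/2$. For the lag, write
$$\frac{1-H_\lambda}s=\frac{1-f_{b_r}}s+\sum_{i=1}^r\frac{F_i(1-f_{m_i\lambda})}s.$$
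The first term has squared norm $L/(2\sqrt\kappa)$, and the term $i=1$ has squared norm at most $L/(2\lambda)$. For $i\ge2$, the squared norm is at most
$$\frac1{2\max(b_{i-1},m_i\lambda)}\le\frac1{2\sqrt{b_{i-1}m_i\lambda}}=\frac L{2\sqrt\lambda}.$$
Thus $A(\lambda)\le(r+1)^2L/2$ on $[1,\kappa]$. So $J<(r+1)^2L$, and Lemma 2 applies.

*Lower bound.* Now let $L=(\kappa/2)^{1/(8r)}$, and let $S$ consist of $2r+1$ equally spaced points from $1$ to $2$. We use the uniform distribution on
$$\bigcup_{j=0}^{2r}L^{4j}S\subset[1,\kappa].$$
Take a design of unit mass with at most $r$ distinct values $m_i$. Let $J_{\max}$ be its largest cost on this set.

For a Laurent polynomial $U(\lambda)$ with exponents in $[-r,r]$, let $[U]_0$ denote its constant term. Polynomial interpolation on $S$ gives a constant $C_r$ such that
$$|[U]_0|\le C_r\max_{\lambda\in aS}|U(\lambda)|\qquad\text{for all }a>0.\tag{12}$$
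The constant does not depend on $a$, because scaling $\lambda$ preserves $[U]_0$.

Consider the $r+1$ disjoint intervals $I_0=(0,L)$ and $I_j=(L^{4j-3},L^{4j+1})$, $1\le j\le r$. One of them, say $I_j$, contains no value $1/m_i$. Put
$$s=L^{4j-1},\qquad\lambda_-=L^{8j-4},\qquad\lambda_+=L^{8j}.$$
As a function of $\lambda$, $H_\lambda(s)$ is a linear combination of the fractions $\lambda/(\lambda+x)$, where $x$ ranges over the at most $r$ distinct values $s/m_i$. Every $x<\lambda_+$ satisfies $x\le\lambda_-$, and there is no such $x$ if $j=0$. Define
$$D(\lambda)=\prod_{x<\lambda_+}(1+x/\lambda)\prod_{x\ge\lambda_+}(1+\lambda/x).$$
Both $D$ and $H_\lambda(s)D$ are Laurent polynomials with exponents in $[-r,r]$. Moreover, $[D]_0\ge1$, and $0<D\le3^r$ on $[\lambda_-,2\lambda_+]$.

By (6), $|1-H_\lambda(s)|^2\le J_{\max}/L$ on $\lambda_+S$. If $j\ge1$, then also $|H_\lambda(s)|^2\le J_{\max}/L$ on $\lambda_-S$. If $j=0$, then $H_\lambda(s)D$ is a polynomial that vanishes at zero, so its constant term is zero. In both cases, (12) gives
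$$1\le[D]_0=[H_\lambda(s)D]_0+[(1-H_\lambda(s))D]_0\le2\cdot3^rC_r\sqrt{J_{\max}/L}.$$
The average cost is at least $J_{\max}/(2r+1)^2$. Lemma 1 completes the proof. ∎

### B. The limit of many step sizes

Each node filters its data with only one step size. Spreading the nodes over about $\ln\kappa$ frequency bands leaves each band with a share of about $1/\ln\kappa$ of the data. This suggests a loss of order $\sqrt{\ln\kappa}$. To prove it, we compare arbitrary designs with a scale-invariant problem.

Let $g$ be analytic in the right half-plane, with $x^{-1/4}g(x)\in\mathbb H^2$. Define
$$\mathcal H_g(s)=\int_0^\infty\frac{g(x)}{x+s^2}\,dx=\int_0^\infty g(ms)f_m(s)\frac{dm}m,\qquad s>0.\tag{13}$$
Restriction from $\mathbb H^2$ to $L^2(0,\infty)$ is bounded, by (19) below. So for fixed $s$, (13) is a bounded linear functional of $x^{-1/4}g$.

Call $g$ *admissible* if $E_g=(1-\mathcal H_g)/s$ extends to an element of $\mathbb H^2$. In that case, let
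$$\Phi(g)=\|E_g\|^2+\frac{\pi}{2\sqrt2}\|x^{-1/4}g\|^2.$$

Call $g$ *elementary* if $g(x)=-xY'(x)$, where $Y$ is a real linear combination of filters $f_b$ and $Y(0)=1$. Such a $g$ is admissible. Indeed, $\int_0^\infty g(ms)\,dm/m=1$, so
$$E_g(s)=\int_0^\infty\frac{g(ms)}{s+m}\,\frac{dm}m.$$
The integrand has norm at most $\min(m^{1/2}\|g/x\|,\,m^{-3/2}\|g\|)$, so the integral converges in $\mathbb H^2$.

**Lemma 3.** *Let $V=e^{G/\pi}/(2\sqrt\pi)$. Then $\Phi(g)\ge V$ for every admissible $g$, and the infimum of $\Phi$ over elementary $g$ equals $V$.*

The proof is in the Appendix. From now on, let $\Lambda=\frac12\ln\kappa$, so that $L_*(\kappa)=V\sqrt\Lambda$. Asymptotic notation refers to $\kappa\to\infty$.

### C. Upper bound in Theorem 3

Fix an elementary $g=-xY'$. Take a geometric grid from $m_0=1/(\Lambda\sqrt\kappa)$ to $m_I=\Lambda$, with ratio $e^h$ and $h\le m_0^2$. Define
$$F_i(s)=Y(m_is)-Y(m_{i+1}s),\quad p_i=h\quad(0\le i<I),\qquad F_I(s)=Y(m_Is),\quad p_I=1.$$
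This design has mass $P=\Lambda+2\ln\Lambda+1$. With $m_{I+1}=\infty$, we have $F_i(s)=\int_{m_i}^{m_{i+1}}g(ms)\,dm/m$ for every $i$.

*Noise.* Use the Cauchy–Schwarz inequality on each finite grid interval, and the monotonicity of $|f_x|$ in $x$. For $\lambda\ge1$ this gives
$$B(\lambda)\le\frac1{\sqrt\lambda}\int_0^\infty\|g(ms)f_{m\lambda}\|^2\frac{dm}m+\frac{\|Y\|^2}\Lambda=\frac\pi{2\sqrt2}\|x^{-1/4}g\|^2+\frac{\|Y\|^2}\Lambda.$$
The equality follows from the substitution $x=m\omega$ and the identity
$$\int_0^\infty\frac{m^2\lambda^2}{x^2+m^4\lambda^2}\,dm=\frac{\pi}{2\sqrt2}\sqrt{\lambda/|x|}.$$

*Lag.* Let $\hat m$ be the largest grid point not exceeding $m$, with $\hat m=0$ for $m<m_0$. Then
$$\frac{1-H_\lambda(s)}s=\frac{E_g(s/\sqrt\lambda)}{\sqrt\lambda}+\int_0^\infty g(ms)\frac{f_{m\lambda}(s)-f_{\hat m\lambda}(s)}s\,\frac{dm}m.$$
The first term has norm $\lambda^{-1/4}\|E_g\|$. On the imaginary axis, $|f_x-f_y|/|s|\le1/y-1/x$ for $x\ge y>0$. Split the integral at $m_0$ and $m_I$. Its norm is then at most
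$$2m_0^{1/2}\|g/x\|+2\lambda^{-1}\left(hm_0^{-3/2}+m_I^{-3/2}\right)\|g\|.$$
After multiplication by $\lambda^{1/4}$, this is $O(\Lambda^{-1/2})$ uniformly on $[1,\kappa]$.

We conclude that $J(\lambda)\le\Phi(g)+o(1)$ uniformly. Rescaling to unit mass multiplies the cost by $\sqrt P=(1+o(1))\sqrt\Lambda$. Lemmas 2 and 3 give the upper bound.

### D. Lower bound in Theorem 3

Divide $[1,\kappa)$ into $\lceil2\Lambda^2\rceil$ intervals of equal logarithmic length. Let $\hat\lambda$ be the left endpoint of the interval containing $\lambda$, so that $1\le\lambda/\hat\lambda\le e^{1/\Lambda}$. Write
$$\langle X\rangle=\frac1{2\Lambda}\int_1^\kappa X(\lambda)\frac{d\lambda}\lambda.$$
Give probability $\Lambda^{-1/2}$ to each of the eigenvalues $1$ and $\kappa$, and spread the rest uniformly over the left endpoints.

By Lemma 1 and rescaling, it suffices to show that all designs of mass $\Lambda$ have average cost at least $V-o(1)$. Suppose instead that, along a sequence $\kappa\to\infty$, some designs of mass $\Lambda$ have average cost at most $V'<V$. Then
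$$\langle A(\hat\lambda)\rangle+\langle B(\hat\lambda)\rangle\le V'+o(1),\qquad B(1)+B(\kappa)=O(\Lambda^{1/2}).\tag{14}$$

We average each design over scales. Put $\beta=\Lambda^{1/8}$ and
$$W_i=(1-f_{\beta m_i})f_{\kappa m_i/\beta},\qquad g(x)=\frac1\Lambda\sum_i(F_iW_i)(x/m_i),\qquad\bar H(s)=\big\langle H_{\hat\lambda}(s\sqrt\lambda)\big\rangle.$$
We will bound the lag of $\bar H$ and the noise of $g$, and then show that $\bar H-\mathcal H_g\to0$.

*Step 1: lag.* By convexity and a change of scale,
$$\|(1-\bar H)/s\|^2\le e^{1/\Lambda}\langle A(\hat\lambda)\rangle.\tag{15}$$

*Step 2: noise.* Let $x=|\omega|/m_i$ and $t=\kappa/x$. Then
$$\int_1^\kappa\frac{|f_{m_i\lambda}(\jmath\omega)|^2}{\sqrt\lambda}\frac{d\lambda}\lambda=\frac1{\sqrt x}\int_{1/x}^t\frac{\sqrt y}{1+y^2}\,dy,\qquad |W_i(\jmath\omega)|^2=\frac{x^2}{x^2+\beta^2}\cdot\frac{t^2}{t^2+\beta^2}.$$
We claim that, uniformly in $x>0$,
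$$\int_{1/x}^t\frac{\sqrt y}{1+y^2}\,dy\ge(1-o(1))\frac\pi{\sqrt2}|W_i(\jmath\omega)|^2.\tag{16}$$
There are three cases.

- Suppose $x,t\ge\sqrt\beta$. The range of integration contains $[\beta^{-1/2},\beta^{1/2}]$, and the integral over $(0,\infty)$ equals $\pi/\sqrt2$.
- Suppose $x<\sqrt\beta$. The range contains $[y_0,2y_0]$ with $y_0=\max(1,1/x)$. The integral is at least an absolute constant times $y_0^{-1/2}$, while $|W_i|^2\le y_0^{-1/2}/\beta$.
- Suppose $t<\sqrt\beta$. The range contains $[y_1/2,y_1]$ with $y_1=\min(1,t)$. The integral is at least an absolute constant times $y_1^{3/2}$, while $|W_i|^2\le y_1^{3/2}/\beta$.

Since $\beta\to\infty$, this proves (16). Next, $\sum_ip_i=\Lambda$ and the Cauchy–Schwarz inequality give
$$\|x^{-1/4}g\|^2\le\frac1\Lambda\sum_i\frac{\sqrt{m_i}}{p_i}\|s^{-1/4}F_iW_i\|^2.$$
Combine this with (5) and (16), and use $B(\lambda)\le e^{2/\Lambda}B(\hat\lambda)$. We obtain
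$$\frac\pi{2\sqrt2}\|x^{-1/4}g\|^2\le(1+o(1))\langle B(\hat\lambda)\rangle.\tag{17}$$

*Step 3: comparison of the two averages.* Fix $s>0$. Substituting $x=m_is\sqrt\lambda$ in the $i$th term of (13) gives
$$\mathcal H_g(s)=\frac1{2\Lambda}\int_0^\infty\sum_i(F_iW_if_{m_i\lambda})(s\sqrt\lambda)\frac{d\lambda}\lambda.$$
Let $\chi$ be the indicator function of $[1,\kappa]$. On the positive real axis,
$$|W_i-\chi(\lambda)|\,f_{m_i\lambda}\le\beta\min(1,\lambda)f_{m_i}+\beta\min(1,\lambda/\kappa)f_{m_i\kappa}.\tag{18}$$
To check this, we use $f_x(1-f_y)\le(x/y)f_y$.

- For $\lambda<1$, the left side is at most $f_{m_i\lambda}(1-f_{\beta m_i})\le\lambda f_{m_i}$.
- For $\lambda>\kappa$, it is at most $f_{\kappa m_i/\beta}\le f_{m_i\kappa}$.
- For $1\le\lambda\le\kappa$, we have $1-W_i\le f_{\beta m_i}+(1-f_{\kappa m_i/\beta})$. So the left side is at most $\beta f_{m_i}+\beta(\lambda/\kappa)f_{m_i\kappa}$.

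By (6) and (14),
$$\sum_i|H_{i,1}(s\sqrt\lambda)|=O(\Lambda^{3/4})\,\lambda^{-1/4},\qquad\sum_i|H_{i,\kappa}(s\sqrt\lambda)|=O(\Lambda^{3/4})\,(\lambda/\kappa)^{-1/4}.$$
Multiply (18) by $|F_i|$, evaluate at $s\sqrt\lambda$, sum over $i$, and integrate. Since $\int_0^\infty\min(1,y)\,y^{-5/4}dy$ is finite,
$$\big|\mathcal H_g(s)-\langle H_\lambda(s\sqrt\lambda)\rangle\big|=O(\beta\Lambda^{-1/4})=o(1).$$
Also, $0\le f_{m_i\lambda}-f_{m_i\hat\lambda}\le(e^{1/\Lambda}-1)f_{m_i\hat\lambda}$. By (6) and (14),
$$\big|\langle H_\lambda(s\sqrt\lambda)\rangle-\bar H(s)\big|\le(e^{1/\Lambda}-1)\sqrt{\Lambda\langle B(\hat\lambda)\rangle/(2s)}=o(1).$$

*Step 4: passage to the limit.* By (14), (15), and (17), the functions $(1-\bar H)/s$ and $x^{-1/4}g$ are bounded in $\mathbb H^2$. Along a subsequence, they converge weakly to limits $E$ and $x^{-1/4}g_\infty$. Point evaluation and (13) are bounded functionals. Step 3 therefore gives $1-sE(s)=\mathcal H_{g_\infty}(s)$ for every $s>0$, so $g_\infty$ is admissible.

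Norms are weakly lower semicontinuous, so $\Phi(g_\infty)\le V'<V$. This contradicts Lemma 3 and proves Theorem 3. ∎

## VI. Conclusions and Future Work

Under A1–A3, heterogeneous step sizes improve the worst-case exponent of D-ATC only if negative combiners are allowed. With non-negative combiners, a homogeneous network already has the optimal order $\kappa^{1/8}$. With vanishingly small negative combiners, $r$ step sizes divide the exponent by $r$ while the network remains stable. No choice of topology, step sizes, or static combiners removes the remaining factor $\sqrt{\ln\kappa}$.

These results describe growth with $\kappa$. The lower bounds are informative only for large spreads: the one in Theorem 1 exceeds one for $\kappa>4^8$, and Theorem 3 is asymptotic. The covariances that force these losses have a dimension that grows with $\kappa$.

The lower bounds cover any constant values at which the combiners are frozen. They do not cover combiners that keep varying with the data, or local rules other than LMS. We also do not claim that the adaptive rules of [1] find the combiners constructed here. Learning those combiners online, and realizing them on sparse graphs, remain open.

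## Appendix: Proof of Lemma 3

We use the Mellin transform $X^*(z)=\int_0^\infty X(s)s^{z-1}ds$, understood in the $L^2$ sense on the line $z=\frac12+\jmath\tau$. If $X$ is the Laplace transform of $x\in L^2(0,\infty)$, then $X^*(z)=\Gamma(z)x^*(1-z)$. Plancherel's theorem and $|\Gamma(\frac12+\jmath\tau)|^2=\pi/\cosh\pi\tau$ give
$$\|X\|^2=\frac1{2\pi^2}\int_{-\infty}^\infty|X^*(\tfrac12+\jmath\tau)|^2\cosh(\pi\tau)\,d\tau.\tag{19}$$

### A. Reduction to a strip

Equation (13) is a multiplicative convolution. On $z=\frac12+\jmath\tau$ it becomes
$$\mathcal H_g^*(z)=\frac{\pi/2}{\sin(\pi z/2)}\,g^*(z/2),\qquad|\sin(\pi z/2)|^2=\tfrac12\cosh\pi\tau.\tag{20}$$
Since $g^*(z/2)=(x^{-1/4}g)^*(\frac12+\jmath\tau/2)$, (19) yields
$$\|x^{-1/4}g\|^2=\frac1{2\pi^4}\int_{-\infty}^\infty|\mathcal H_g^*(\tfrac12+\jmath\tau)|^2\cosh(\pi\tau)\cosh(\pi\tau/2)\,d\tau.\tag{21}$$

Let $g$ be admissible, and put $\varphi(t)=-\frac d{dt}\mathcal H_g(e^t)$. By (19) applied to $E_g$, and by (21), the functions $e^{-t/2}[1-\mathcal H_g(e^t)]$ and $e^{t/2}\mathcal H_g(e^t)$ lie in $L^2(\mathbb R)$ together with their derivatives. Hence $e^{|t|/2}\varphi\in L^2(\mathbb R)$. It also follows that $\mathcal H_g$ tends to $1$ at zero and to $0$ at infinity.

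By the Paley–Wiener theorem, $\Psi(z)=\int\varphi(t)e^{zt}dt$ belongs to the Hardy space of the strip $|\operatorname{Re}z|<\frac12$, and $\Psi(0)=1$. Its boundary values are $z\mathcal H_g^*(z)$ on the right line and $-zE_g^*(z+1)$ on the left line.

The map $z\mapsto\tan(\pi z/2)$ takes the strip onto the unit disk and fixes $0$. Normalized arc length on the circle corresponds to the probability measure $\eta$ with density $1/(2\cosh\pi\tau)$ on each boundary line. On both lines, $|\sin\pi z|=\cosh\pi\tau$. Equations (19) and (21) therefore give
$$\Phi(g)=\int|\Psi(z)|^2\left|\frac{\sin\pi z}{\pi z}\right|^2w(z)\,d\eta(z),\tag{22}$$
where $w=1$ on the left line and $w=\cosh(\pi\tau/2)/(2\sqrt2\,\pi)$ on the right line.

### B. Lower bound

For a Hardy function, $\int\ln|\Psi|\,d\eta\ge\ln|\Psi(0)|=0$ [14]. The function $\ln|\sin(\pi z)/(\pi z)|$ is harmonic on the closed strip, grows at most linearly, and vanishes at $0$. Its $\eta$-mean is therefore zero. Jensen's inequality in (22) gives
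$$\Phi(g)\ge\exp\int\ln w\,d\eta.$$
With the substitution $\cos\theta=1/\cosh\pi\tau$,
$$\int_{-\infty}^\infty\frac{\ln\cosh(\pi\tau/2)}{\cosh\pi\tau}\,d\tau=\frac1\pi\int_0^{\pi/2}\ln\frac{1+\cos\theta}{2\cos\theta}\,d\theta=\frac{2G}\pi-\frac{\ln2}2.$$
Here we used the standard values $\int_0^{\pi/2}\ln(1+\cos\theta)\,d\theta=2G-\frac\pi2\ln2$ and $\int_0^{\pi/2}\ln(2\cos\theta)\,d\theta=0$. Consequently,
$$\int\ln w\,d\eta=\frac G\pi-\frac{\ln2}4-\frac12\ln(2\sqrt2\,\pi)=\ln V.$$

### C. Approximation by elementary functions

For $Y=f_b$, we have $g(x)=bx/(x+b)^2$ and $g^*(z)=b^z\pi z/\sin\pi z$. By (20), the choice $Y=\sum_ja_jf_{b_j}$ therefore gives $\Psi=\Psi_0U$, where
$$\Psi_0(z)=\left(\frac{\pi z/2}{\sin(\pi z/2)}\right)^2,\qquad U(z)=\sum_ja_jb_j^{z/2}.$$
Then (22) reads $\Phi(g)=\int|U|^2\widetilde w\,d\eta$, with $\widetilde w=|\Psi_0\sin(\pi z)/(\pi z)|^2w$.

The weight $\widetilde w$ is $O((1+\tau^2)e^{\pi|\tau|/2})$, so it is $\eta$-integrable. The function $\ln|\Psi_0|$ has mean zero by the same harmonicity argument as above. Hence $\int\ln\widetilde w\,d\eta=\ln V$.

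Szegő's theorem [14, Ch. IV] states the following for an integrable weight $\widetilde w\ge0$ on the unit circle. The infimum of the mean of $|U|^2\widetilde w$, over polynomials with $U(0)=1$, is the exponential of the mean of $\ln\widetilde w$. Thus $\int|U|^2\widetilde w\,d\eta$ comes arbitrarily close to $V$ when $U$ ranges over polynomials in $\tan(\pi z/2)$ with $U(0)=1$.

It remains to replace such a $U$ by an exponential sum. The function $U$ is bounded and analytic for $|\operatorname{Re}z|\le\frac34$. For $\delta>0$, Fourier inversion and a shift of contour give
$$U(z)e^{\delta z^2}=\int_{-\infty}^\infty\alpha(t)e^{tz}dt,\qquad|\operatorname{Re}z|\le\tfrac12,$$
where $\alpha$ is continuous and $\alpha(t)=O(e^{-3|t|/4})$. Finite Riemann sums of this integral converge pointwise and boundedly on the closed strip. Likewise, $Ue^{\delta z^2}\to U$ pointwise and boundedly as $\delta\to0$. By dominated convergence, exponential sums normalized to equal one at $z=0$ approach the value $V$.

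Finally, replace such a sum $U(z)$ by $\frac12[U(z)+\overline{U(\bar z)}]$. This makes its coefficients real. It does not increase the integral, because $\widetilde w\,d\eta$ is even in $\tau$. The resulting sums come from elementary functions $g$, which proves the lemma. ∎
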